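# The Exact Approximation Threshold of Counterfactual Marginal Feedback in Multi-Agent Submodular Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what fraction of the optimal utility a team can secure when it learns a monotone submodular objective from marginal gains evaluated at the joint action it executes. Known methods with this feedback, including the query-budgeted method of Liu et al. (2026a), guarantee the factor $1/2$. We work in the protocol covered by their analysis, where agents sample independently from a policy that the environment may know. With at most $m$ actions per agent, we prove that the optimal factor is exactly

$$\alpha_m=\frac{(m-1)\sqrt{m^2+4}+(m-2)(m+1)}{2m(2m-3)}.$$

Thus $\alpha_2=1/\sqrt2$ and $\alpha_m=\frac12+\frac1{4m}+O(m^{-2})$. A closed-form modification of Kullback–Leibler (KL) mirror ascent attains $\alpha_m$ with one query per round. Every larger factor forces linear regret over exponentially long horizons, even with full feedback, a fixed team, and a fixed optimal joint action. A common coin hidden from the environment strictly raises the threshold, but not above $(m+1)/(2m)$.

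## 1. Introduction

A cooperating agent can assess an action by asking what it would have added to the actions that its teammates just took. Liu et al. (2026b) feed these counterfactual marginal gains to KL mirror ascent and call the method SubMAPL. Liu et al. (2026a) show that a budget of sampled gains per round suffices. Both works compare the learner with one half of the optimal utility. We ask how far this factor can be raised without changing the feedback.

The factor $1/2$ is the guarantee of local search (Fisher et al., 1978), of equilibria and no-regret play in valid-utility games (Vetta, 2002; Blum et al., 2008), and of gradient ascent (Hassani et al., 2017; Chen et al., 2018). Methods that reach $1-1/e$ evaluate the utility with many agents removed (Zhang et al., 2025). Recently, Pedramfar and Aggarwal (2026) proved that some such access is necessary: if only bases may be queried, then $1/2$ is optimal in the worst case over matroids.

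However, the action sets in task allocation are often small. For example, agents have at most nine actions in the experiments of Liu et al. (2026a). With $m$ actions per agent and unrestricted value queries, the offline threshold is $1-(1-1/m)^m$ (Mirrokni et al., 2008; Feldman et al., 2011). The ratio $m/(2m-1)$ is known for the related monotone $m$-submodular problem, through queries at partial assignments (Iwata et al., 2016; Soma, 2019). To our knowledge, no result determines the dependence on $m$ when feedback is tied to the executed joint action.

**Contribution.** We determine this dependence for every $m\ge2$.

- We prove the regret bound of Liu et al. (2026a) with $1/2$ replaced by $\alpha_m$, for the same queries, budget, and open-system model. The algorithm reshapes the mirror-ascent weights before playing them and rescales each observed gain. We also show that the original algorithm does not exceed $1/2$, even for $m=2$.
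- We prove a matching lower bound for all learners. It holds against an adaptive environment, and against an oblivious one if the agents learn with independent private randomness. The threshold is therefore the same for every query budget.
- We show that the information structure matters. Against an oblivious environment, a common coin yields a factor strictly above $\alpha_m$. No learner exceeds $(m+1)/(2m)$, even for a fixed utility and with queries at arbitrary joint actions.

| $m$ | 2 | 3 | 4 | 5 | 9 |
|---|---|---|---|---|---|
| Liu et al. (2026a) | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| Exact threshold $\alpha_m$ | 0.7071 | 0.6228 | 0.5854 | 0.5649 | 0.5324 |
| Ceiling with a hidden common coin | 0.75 | 0.6667 | 0.625 | 0.6 | 0.5556 |

**Organization.** Section 2 gives the protocol and Section 3 recalls budgeted mirror ascent. Section 4 presents the algorithm. Section 5 states the upper and lower bounds, and Section 6 concludes. All proofs are in the appendices.

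## 2. Setup and Problem Statement

In round $t=1,\dots,T$, each agent $i$ of the active set $\mathcal N_t$ has at most $m$ actions, where $m\ge2$. Let $\Omega_t$ be the set of agent-action pairs and $d_t=|\Omega_t|$. A *joint action* $A=\{(i,a_i)\}_i$ contains one pair for each active agent, and $A^{-i}$ omits the pair of agent $i$. We write $F(e\mid S)=F(S\cup\{e\})-F(S)$ and absorb the system state into the utility $F_t$.

**Assumption 1 (Stage utility).** The function $F_t:2^{\Omega_t}\to\mathbb R$ is monotone and submodular, with $F_t(\varnothing)=0$. Moreover, $F_t((i,a)\mid A^{-i})\le L$ for all pairs $(i,a)$ and joint actions $A$.

A *policy* $x$ consists of one distribution $x_i$ per agent. Let $\mathcal D(x)$ be the product distribution, and set

$$\widetilde f_t(x)=\mathbb E_{A\sim\mathcal D(x)}F_t(A),\qquad g_{i,a,t}(x)=\mathbb E_{A\sim\mathcal D(x)}F_t((i,a)\mid A^{-i}).$$

Each round has three steps.

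1. The learner chooses a policy $x_t$.
2. The environment, knowing $x_t$ and the past, chooses $F_t$ and a comparator joint action $O_t$.
3. The team executes $A_t\sim\mathcal D(x_t)$. The learner observes $h_{i,a,t}=F_t((i,a)\mid A_t^{-i})$ for $Q_t\in\{1,\dots,d_t\}$ pairs of its choice.

The analysis of Liu et al. (2026a) covers this protocol, since it conditions on $F_t$ before the actions and queries are sampled. When $x_t$ is determined by past actions, queries, and answers, as in their algorithm, step 2 describes the usual adaptive adversary. An environment is *oblivious* if it fixes all utilities in advance.

For a factor $\alpha$, define

$$\operatorname{Reg}_T^\alpha=\mathbb E\sum_{t=1}^T\big(\alpha F_t(O_t)-F_t(A_t)\big).$$

With $\alpha=1/2$ and stagewise optimal $O_t$, this is the dynamic regret of Liu et al. (2026a). We call an instance *closed* if it has a fixed team of $n$ agents, a fixed set of $d$ pairs, and a fixed comparator $O$.

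**Problem 1 (Approximation threshold).** Call $\alpha$ *attainable* if, for some constant $C=C(m)$, a learner has $\operatorname{Reg}_T^\alpha\le CLn^CT^{1-1/C}$ on all closed instances. Find the largest attainable factor.

## 3. Preliminaries: Budgeted Mirror Ascent

Liu et al. (2026a) choose inclusion probabilities $\rho_{i,a,t}\in[\rho_{\min},1]$ with sum $Q_t$. Dependent rounding (Gandhi et al., 2006), performed independently of $A_t$, gives indicators $Z_{i,a,t}$ with these means and with sum exactly $Q_t$. Their update is

$$\bar x_{i,a,t+1}\propto x_{i,a,t}\exp\big(\eta Z_{i,a,t}h_{i,a,t}/\rho_{i,a,t}\big).\tag{1}$$

A migration map $\mathcal M_{t+1}$ then turns $\bar x_{t+1}$ into a strictly positive policy on $\Omega_{t+1}$. The regret analysis rests on the inequality

$$\tfrac12F_t(O)-\widetilde f_t(x)\le\tfrac12\langle g_t(x),\mathbf 1_O-x\rangle,\tag{2}$$

where $\mathbf 1_O$ is the indicator vector of $O$. A sharper analysis of (1) cannot improve the factor.

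**Proposition 1 (The original update stops at $1/2$).** Let $0<\varepsilon\le1/4$. There is a closed instance with $n=m=L=2$ on which update (1), with uniform initialization, any budget, fixed $\rho_{\min}>0$, and $\eta=\Theta(T^{-1/2})$, has

$$\operatorname{Reg}_T^{1/2+2\varepsilon}\ge2\varepsilon T-O(\sqrt T/\varepsilon).$$

## 4. Policy Learning With Reshaped Weights

Inequality (2) gives no credit for the event that an agent happens to play its optimal action. Such an action can have a small marginal gain and still carry much of the optimal value. To collect this credit, we keep a positive probability on every action.

Let $r=\frac12\big(\sqrt{m^2+4}-m+2\big)$ be the positive root of $r^2+(m-2)r-m$, and put

$$\lambda=\frac r{1+r},\qquad\alpha=1-\lambda+\frac\lambda m,\qquad\beta=\frac{\alpha-\lambda}{1-\lambda}.\tag{3}$$

Lemma 7 shows that $\alpha=\alpha_m$. For $p\in[0,1]$, define

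$$\phi(p)=\frac{\alpha p}{1-\lambda+\lambda p},\qquad\ell(p)=\max\{\beta,\phi(p)\},\qquad\omega(p)=\frac{(\alpha-p)_++(1-\lambda)p}{\alpha}.\tag{4}$$

Since $\alpha\ge1-\lambda$, we have $0\le\omega\le1$. Each agent maintains an internal probability vector $q_i$ and plays

$$x_{i,a}=\frac{\ell(q_{i,a})}{\sum_b\ell(q_{i,b})}.\tag{5}$$

**Algorithm 1 (round $t$).**

1. Compute $x_t$ from $q_t$ by (5).
2. Draw the query indicators $Z_t$ as in Section 3, and independently execute $A_t\sim\mathcal D(x_t)$.
3. Set $\widehat g_{i,a,t}=\omega(x_{i,a,t})\,Z_{i,a,t}\,h_{i,a,t}/\rho_{i,a,t}$.
4. Set $\bar q_{i,a,t+1}\propto q_{i,a,t}\exp(\eta\widehat g_{i,a,t})$ and $q_{t+1}=\mathcal M_{t+1}(\bar q_{t+1})$.

Compared with (1), this takes $O(d_t)$ extra arithmetic operations and no extra queries. The replacement for (2), proved in Lemma 10, is

$$\alpha_mF_t(O)-\widetilde f_t(x)\le\alpha_m\langle\omega(x)\odot g_t(x),\mathbf 1_O-q\rangle,\tag{6}$$

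where $\omega$ and the product $\odot$ act coordinatewise. This is a linearization in the spirit of Pedramfar and Aggarwal (2024). Choosing a policy that satisfies a weighted combination of per-action regret constraints is the method of Blackwell (1956), which Soma (2019) used for $k$-submodular functions.

## 5. Performance Analysis

Write $D(O\Vert q)=\sum_i\ln(1/q_{i,o_i})$ for the KL divergence of $\mathbf 1_O$ from $q$, and let

$$\mathcal K_T=\mathbb E\Big[D(O_1\Vert q_1)+\sum_{t<T}\big(D(O_{t+1}\Vert q_{t+1})-D(O_t\Vert\bar q_{t+1})\big)_+\Big].$$

This is the initial divergence plus the open-system tracking variation of Liu et al. (2026a,b), evaluated on the internal weights.

**Theorem 2 (Query-dependent regret bound).** Under Assumption 1, Algorithm 1 with $q_1>0$ and $0<\eta\le\rho_{\min}/L$ satisfies

$$\operatorname{Reg}_T^{\alpha_m}\le\frac{\alpha_m\mathcal K_T}{\eta}+\alpha_m(e-2)\eta L^2\sum_{t=1}^T\mathbb E\sum_{(i,a)\in\Omega_t}\frac{q_{i,a,t}}{\rho_{i,a,t}}.$$

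The square-root query allocation of Liu et al. (2026a), applied to $q_t$, minimizes each inner sum. Uniform allocation gives an explicit rate.

**Corollary 3 (Regret bound with uniform querying).** On closed instances with a constant budget $Q\ge1$, Algorithm 1 with uniform $q_1$, $\rho_{i,a,t}=Q/d$, and $\eta=L^{-1}\sqrt{Q\ln m/(dT)}$ satisfies

$$\operatorname{Reg}_T^{\alpha_m}\le2nL\sqrt{Td\ln m/Q}.$$

**Optimality of the factor.** Call a learner *independent* if the agents have independent private random seeds and each agent's action depends only on its own seed and on $h_1,\dots,h_{t-1}$. Algorithm 1 is independent when each agent samples its own queries, for instance one per round.

**Theorem 4 (Matching lower bound).** Let $m\ge2$ and $0<\varepsilon\le1/2$. There is $c>0$ such that the following holds for infinitely many $n$. For every learner and every $T\le e^{cn}$, some closed instance satisfying Assumption 1 has

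$$\operatorname{Reg}_T^{\alpha_m+\varepsilon}\ge\varepsilon^2LnT/132,$$

and its comparator is optimal in every round.

(a) This remains true if, after round $t$, the learner is told $F_t(S)$ for every $S$ with $|S\triangle A_t|\le cn$.

(b) For an independent learner with full marginal feedback, the environment can be taken oblivious.

Taking $T=\lfloor e^{cn}\rfloor$ and letting $n$ grow solves Problem 1.

**Corollary 5 (Exact threshold).** The largest attainable factor is $\alpha_m$, both with one query per round and with full feedback. It is also $\alpha_m$ for independent learners against oblivious environments.

The construction behind Theorem 4 explains the constant. Half of the agents have an action that always looks useless. For a small hidden fraction of them, this action is optimal and very valuable. Let $z$ be the average probability that these agents give to it. The environment has two responses, which hold the learner to approximately

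$$\frac{m-z}{2m-1-mz}\qquad\text{and}\qquad\frac{m-1-z}{2m-3}$$

times the optimum. The first punishes a small $z$ and the second punishes a large $z$. They cross at $z=\beta$, the probability floor in (4), where both equal $\alpha_m$.

**Hidden common randomness.** The environment above needs to predict $z$. A team with a secret common coin can prevent this.

**Theorem 6 (Value of a common coin).** Consider closed instances with exactly $m\ge2$ actions per agent.

(a) There are $\alpha'_m>\alpha_m$ and a learner with common randomness, making at most one query per round, such that

$$\operatorname{Reg}_T^{\alpha'_m}\le3nL(d\ln m)^{1/3}T^{2/3}$$

against every oblivious environment satisfying Assumption 1, for all $T\ge d\ln m$.

(b) Let $0<\varepsilon\le1/2$ and let $n$ be sufficiently large. Allow any randomized learner to query $F(B)$ and $F((i,a)\mid B^{-i})$ at arbitrary joint actions $B$. Suppose that rounds and queries together number at most $e^{\varepsilon^2n/400}$. Then some time-invariant $F$ satisfying Assumption 1 has

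$$\operatorname{Reg}_T^{(m+1)/(2m)+\varepsilon}\ge\varepsilon LnT/6.$$

Part (a) shows that independence cannot be dropped from Theorem 4(b). Part (b) shows that the gain over $1/2$ is $\Theta(1/m)$ in all of these models.

## 6. Conclusion

Counterfactual marginal feedback supports exactly the factor $\alpha_m$ when agents sample independently from a predictable policy. The query budget enters the regret bound but has no effect on this threshold. The guarantee is a worst-case one over large teams, and the probability floor can cost utility on easy instances.

Two questions remain open. We have not determined the threshold with a hidden common coin, which lies in $(\alpha_m,(m+1)/(2m)]$. We also do not claim that the rate $\sqrt T$ is optimal at the factor $\alpha_m$.

## Appendix A. Proofs of Theorem 2 and Corollary 3

We first collect the auxiliary lemmas.

**Lemma 7 (Constants).** The constants in (3) satisfy $\frac12<\alpha<\frac34$, $0<\beta<\frac1m<\frac rm$, and

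$$\beta=1-\frac{(m-1)r}{m},\qquad\phi\Big(\frac1m\Big)=\frac1m,\qquad\phi\Big(\frac1{m-1}\Big)=\frac rm,\tag{7}$$

$$\alpha=\frac{r+\beta}{1+r}=\frac{m-1-\beta}{2m-3}=\alpha_m.\tag{8}$$

*Proof.* From (3), $\alpha=\frac{m+r}{m(1+r)}$ and $\beta=(1+r)\alpha-r$. This gives the first identities in (7) and (8). Also $\phi(1/k)=\frac{m+r}{m(k+r)}$. Together with $r(m-1+r)=m+r$, this gives the rest of (7).

Substituting $r^2=m-(m-2)r$ yields

$$(1+r)\big(m(m-2)+(m-1)r\big)=(2m-3)(m+r).$$

Hence $\alpha=\frac{m(m-2)+(m-1)r}{m(2m-3)}$, which gives the rest of (8).

The polynomial defining $r$ equals $-1$ at $1$ and $m/(m-1)^2$ at $m/(m-1)$. Thus $1<r<m/(m-1)$. It follows that $\frac m{2m-1}<\alpha<\frac{m+1}{2m}$ and $0<\beta<\frac1m<\frac rm$. ∎

**Lemma 8 (Normalization).** Every probability vector $q$ with at most $m$ entries satisfies $\sum_a\ell(q_a)\le1$. With exactly $m$ entries, equality requires $q$ to be uniform on $m$ or on $m-1$ of them.

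*Proof.* Pad $q$ with zeros to length $m$, and let $k$ count the entries with $\phi(q_a)>\beta$. Since $\phi$ is strictly increasing and strictly concave,

$$\sum_a\ell(q_a)\le\Psi(k):=\frac{(m+r)k}{m(k+r)}+(m-k)\beta.$$

For $k\ge1$, equality forces those $k$ entries to equal $1/k$. The function $\Psi$ is strictly concave on $[0,\infty)$, and (7) gives $\Psi(m-1)=\Psi(m)=1$. Therefore $\Psi(k)<1$ for $k\le m-2$. ∎

We now drop the index $t$. The next lemma keeps track of both $A\cup O$ and $A\cap O$, as in the local-search analysis of Lee et al. (2009).

**Lemma 9 (Overlap inequality).** For each joint action $O$ there are $w_i\ge0$ with $\sum_iw_i=F(O)$ and the following property. Let $x$ be any policy, $p_i=x_{i,o_i}$, $\lambda\in[0,1]$, and $\gamma_i\in[0,\lambda(1-p_i)]$. Then, with $g=g(x)$,

$$\widetilde f(x)\ge\sum_i\Big[(p_i+\gamma_i)w_i-\big(\gamma_i+(1-\lambda)p_i\big)g_{i,o_i}+(1-\lambda)\langle x_i,g_i\rangle\Big].\tag{9}$$

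*Proof.* Order the agents. Write $O_J=\{(i,o_i):i\in J\}$ and $w_i=F((i,o_i)\mid O_{\{j<i\}})$. The $w_i$ sum to $F(O)$, and submodularity gives $F(O_J)\ge\sum_{i\in J}w_i$ for every $J$.

Fix a joint action $A$. Let $I=\{i:a_i=o_i\}$ and $h_{i,a}=F((i,a)\mid A^{-i})$. For any set $J$ of agents, submodularity and monotonicity give

$$F(A)\ge F(A\cup O_J)-\sum_{i\in J\setminus I}h_{i,o_i}\ge\sum_{i\in I}w_i+\sum_{i\in J\setminus I}(w_i-h_{i,o_i}).$$

Building $A$ from $O_I$ one pair at a time also gives

$$F(A)\ge\sum_{i\in I}w_i+\sum_{i\notin I}h_{i,a_i}.$$

Take $J=\{i:w_i>g_{i,o_i}\}$ and average over $A\sim\mathcal D(x)$. Since each $h_{i,a}$ is independent of $a_i$, the two bounds become

$$\widetilde f(x)\ge\sum_i\big[p_iw_i+(1-p_i)(w_i-g_{i,o_i})_+\big],$$

$$\widetilde f(x)\ge\sum_i\big[p_iw_i+\langle x_i,g_i\rangle-p_ig_{i,o_i}\big].$$

Combine them with weights $\lambda$ and $1-\lambda$, and use $\lambda(1-p_i)(w_i-g_{i,o_i})_+\ge\gamma_i(w_i-g_{i,o_i})$. ∎

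**Lemma 10 (Linearization).** If $x$ is obtained from $q$ by (5), then (6) holds for every joint action $O$.

*Proof.* By Lemma 8, $x_{i,a}\ge\max\{\beta,\phi(q_{i,a})\}$. The bound $p_i\ge\beta$ is equivalent to $\alpha-p_i\le\lambda(1-p_i)$. We may therefore take $\gamma_i=(\alpha-p_i)_+$ in (9). Since $p_i+\gamma_i\ge\alpha$,

$$\alpha F(O)-\widetilde f(x)\le\sum_i\big[\alpha\,\omega(p_i)g_{i,o_i}-(1-\lambda)\langle x_i,g_i\rangle\big].$$

As $g\ge0$, it remains to show that

$$\alpha\,q_{i,a}\,\omega(x_{i,a})\le(1-\lambda)x_{i,a}.\tag{10}$$

If $x_{i,a}\ge\alpha$, this follows from $q_{i,a}\le1$. Otherwise it reads $q_{i,a}(\alpha-\lambda x_{i,a})\le(1-\lambda)x_{i,a}$, which is equivalent to $x_{i,a}\ge\phi(q_{i,a})$. ∎

The last lemma is the standard exponential-weights estimate, also used by Liu et al. (2026a).

**Lemma 11 (Mirror step).** If $q>0$, $0\le\eta\widehat g_{i,a}\le1$, and $\bar q_{i,a}\propto q_{i,a}e^{\eta\widehat g_{i,a}}$, then

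$$\langle\widehat g,\mathbf 1_O-q\rangle\le\frac{D(O\Vert q)-D(O\Vert\bar q)}{\eta}+(e-2)\eta\sum_{i,a}q_{i,a}\widehat g_{i,a}^2.$$

*Proof.* The difference of divergences is $\sum_i\big[\eta\widehat g_{i,o_i}-\ln\sum_aq_{i,a}e^{\eta\widehat g_{i,a}}\big]$. Apply $e^u\le1+u+(e-2)u^2$ on $[0,1]$, followed by $\ln(1+u)\le u$. ∎

**Proof of Theorem 2.** Condition on everything fixed before $A_t$ and $Z_t$ are drawn, including $F_t$ and $O_t$. Then $\widehat g_t$ has mean $\omega(x_t)\odot g_t(x_t)$, and $\widehat g_{i,a,t}$ has second moment at most $L^2/\rho_{i,a,t}$. Also $\eta\widehat g_{i,a,t}\le\eta L/\rho_{\min}\le1$. Lemmas 10 and 11 bound the expected regret of round $t$ by

$$\alpha_m\,\mathbb E\Big[\frac{D(O_t\Vert q_t)-D(O_t\Vert\bar q_{t+1})}{\eta}+(e-2)\eta L^2\sum_{i,a}\frac{q_{i,a,t}}{\rho_{i,a,t}}\Big].$$

Sum over $t$. After regrouping and dropping $-D(O_T\Vert\bar q_{T+1})\le0$, the divergences contribute at most $\mathcal K_T$. ∎

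**Proof of Corollary 3.** On a closed instance migration is the identity, so $\mathcal K_T\le n\ln m$. Each inner sum in Theorem 2 equals $nd/Q$. If $T\ge(d/Q)\ln m$, the step size is admissible and the bound is $\alpha_m(e-1)nL\sqrt{Td\ln m/Q}$.

For smaller $T$, note that changing one agent's action changes the utility by at most $L$. The regret is then at most $nLT\le nL\sqrt{Td\ln m/Q}$. ∎

## Appendix B. Proof of Theorem 4

We plant an optimum and make the utility agree exactly with a public reference function wherever the learner is likely to look. This strategy comes from Feige et al. (2011) and Vondrák (2013), and Pedramfar and Aggarwal (2026) use it for feasible queries. To obtain the exact constant, we plant rare actions of large value and adapt the reference function to the policy.

### B.1 A function with a flat window

**Lemma 12 (Flat window).** Let $z\in[0,\frac12]$, $y_0\in[\frac14,1]$, $\xi\in(0,\frac18]$, and $W=(y_0-\xi)/(1-z)$. There is a continuous function $H:[0,1]\times[0,\infty)\to\mathbb R$, piecewise linear in each variable, such that:

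1. $H(v,0)=Wv$;
2. both partial derivatives are nonincreasing in both variables, with $-4\xi\le\partial_vH\le2$ and $0\le\partial_yH\le2$;
3. $H(v,y)=y+W(z+\xi)$ on the window $|v-z|\le\xi$, $|y-y_0|\le\xi$.

*Proof.* Put $v_-=(z-\xi)_+$, $v_+=z+\xi$, $y_\pm=y_0\pm\xi$, and $k(v)=\min\{v_+-v_-,(v_+-v)_+\}$. For $y\le y_+$, let

$$H(v,y)=y+Wv+Wk(v)\min\{y/y_-,1\}-W(v-v_+)_+\,y/y_-.$$

For $y>y_+$, let $H(v,y)=H(v,y_+)$. Properties 1 and 3 follow by substitution.

With $\bar y=\min\{y,y_+\}$,

$$\partial_vH=\begin{cases}W,&v<v_-,\\ W(1-\bar y/y_-)_+,&v_-<v<v_+,\\ W(1-\bar y/y_-),&v>v_+.\end{cases}$$

This is nonincreasing in both variables. It lies between $-2\xi/(1-z)\ge-4\xi$ and $W\le2$.

For $y<y_+$,

$$\partial_yH=1+\frac{k(v)\mathbf 1\{y<y_-\}-(v-v_+)_+}{1-z}\in[0,1+4\xi],$$

and $\partial_yH=0$ for $y>y_+$. This too is nonincreasing in both variables. ∎

By property 2, if $v(S)$ and $y(S)$ are positive multiples of the numbers of elements of $S$ in two disjoint sets, then $S\mapsto H(v(S),y(S))$ is submodular.

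### B.2 The instance

Let $\delta=1/\lceil10/\varepsilon\rceil$, so that $\varepsilon/11\le\delta\le\varepsilon/10\le1/20$. Set $\xi=\delta^2/4$ and $c=\delta^5/512$. Let $N$ be a large multiple of $1/\delta$, and let $n=2N$ satisfy $cn\ge2$. The agents form two groups $G_1,G_2$ of size $N$, and all have action set $[m]=\{1,\dots,m\}$.

Draw the following hidden data independently:

- a uniform label $b_i\in[m]$ for each $i\in G_1$;
- a uniform label $b_i\in[m-1]$ for each $i\in G_2$;
- a uniform subset $J\subset G_2$ of size $\delta N$.

The comparator $O$ plays $m$ for $i\in J$ and $b_i$ otherwise. Let $R=J\times\{m\}$.

Given a policy $x$, put $z=N^{-1}\sum_{i\in G_2}x_{i,m}$ and choose a mode as follows.

| Mode | Condition | $U$ | $u_0$ | $y_0$ |
|---|---|---|---|---|
| 1 | $z\le\beta$ | $G_1\times[m]$ | $1$ | $\frac{m-1}{m}$ |
| 2 | $\beta<z<1-\alpha$ | $G_2\times[m-1]$ | $1-z$ | $(1-z)\frac{m-2}{m-1}$ |
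| 3 | otherwise | $G_2\times[m-1]$ | $1-z$ | not used |

For $m=2$, (8) gives $\beta=1-\alpha$, so mode 2 does not occur. Hence $z\le1/2$ and $y_0\ge1/4$ in modes 1 and 2. In these modes, take $H$ and $W$ from Lemma 12, and let $W_0=y_0/(1-z)$. In mode 3, take $H(v,y)=y$ and $W=W_0=0$. In all modes, $W_0-2\xi\le W\le W_0\le2$.

Let $P=U\cap\{(i,b_i)\}_i$, and define

$$v(S)=\frac{|S\cap R|}{\delta N},\qquad y(S)=\frac{|S\cap(U\setminus P)|}{N},$$

$$F^x(S)=\delta|S|+|S\cap P|+N\,H(v(S),y(S)).$$

The sets $R$, $P$, and $U\setminus P$ are disjoint, so $F^x$ is submodular. Also $F^x(\varnothing)=0$. An element of $R$ has marginal gain between $\delta-4\xi/\delta=0$ and $\delta+2/\delta$. Every other marginal gain lies in $[0,\delta+2]$. Thus $F^x$ is monotone and all its marginal gains are at most $3/\delta$.

The environment plays

$$F_t(S)=\min\{F^{x_t}(S),F^{x_t}(O)\}.$$

Truncation preserves these properties and makes $O$ optimal in every round. We rescale the utilities at the end.

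The reference function is

$$\bar F^x(S)=\delta|S|+|S\cap U|+NW(z+\xi).$$

It does not depend on the hidden data. It equals $F^x(S)$ for all $S$ in mode 3. In modes 1 and 2, it equals $F^x(S)$ whenever $(v(S),y(S))$ lies in the window.

### B.3 One round

**Lemma 13 (Hiding and loss).** Fix $x$, and draw $A\sim\mathcal D(x)$ independently of the hidden data. Always $N\le F^x(O)\le4N$. With probability at least $1-6e^{-\delta^5N/128}$,

$$F^x(A)\le\alpha F^x(O)+3\delta N,\tag{11}$$

$$F^x(S)=\bar F^x(S)\le F^x(O)\quad\text{whenever }|S\triangle A|\le cn.\tag{12}$$

*Proof.* We have $v(O)=1$, $y(O)=0$, and $(1-\delta)N\le|O\cap P|\le N$. Since $2\xi\le\delta$,

$$N(1+W_0)\le F^x(O)=2\delta N+|O\cap P|+NW\le4N.\tag{13}$$

Next we check that, in every mode,

$$\frac{u_0+W_0z}{1+W_0}\le\alpha.\tag{14}$$

- In mode 1, the ratio is $\frac{m-z}{2m-1-mz}$, which increases in $z$. At $z=\beta$, (7) gives $W_0=1/r$, so the ratio is $\frac{r+\beta}{1+r}=\alpha$.
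- In mode 2, the ratio is $\frac{m-1-z}{2m-3}$. This is at most $\alpha$ by (8), since $z>\beta$.
- In mode 3, the ratio is $1-z\le\alpha$.

For concentration we use Hoeffding (1963). An average of $k$ values in $[0,1]$, drawn independently or sampled without replacement, deviates from its mean by more than $s$ with probability at most $2e^{-2ks^2}$.

Let $\widehat z$ be the fraction of $G_2$ that plays $m$ in $A$. Its mean is $z$. Given $A$, the variable $v(A)$ is an average of $\delta N$ samples without replacement, with mean $\widehat z$. In modes 1 and 2, given $A$, the variable $y(A)$ is an average of $N$ independent indicators, and its mean is within $|\widehat z-z|$ of $y_0$. Apply the inequality three times with $s=\xi/4$. With the stated probability, $|\widehat z-z|\le\xi/4$ and, in modes 1 and 2,

$$|v(A)-z|\le\xi/2,\qquad|y(A)-y_0|\le\xi/2.$$

Assume this event. Changing at most $cn\le\delta\xi N/2$ elements of $A$ moves $v$ and $y$ by at most $\xi/2$. This proves the equality in (12).

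Since $|A\cap U|\le N(u_0+\xi/4)$,

$$F^x(A)=\bar F^x(A)\le N(2\delta+u_0+\xi/4+W_0z+2\xi)\le N(u_0+W_0z+3\delta).$$

With (13) and (14), this proves (11). Finally, each $S$ in (12) satisfies

$$\bar F^x(S)\le\bar F^x(A)+2cn\le\alpha F^x(O)+4\delta N\le F^x(O),$$

because $4\delta<1/4<1-\alpha$. ∎

### B.4 All rounds

Give the learner the feedback of part (a). Since $cn\ge2$, it includes all marginal gains $h_{i,a,t}$.

Consider a *reference run*, in which the answers of round $t$ come from $\bar F^{x_t}$. This run is independent of the hidden data. Apply Lemma 13 conditionally on $x_t$ and take a union bound. For large $N$, (11) and (12) hold in all its rounds, except with probability at most

$$6Te^{-\delta^5N/128}\le6e^{-\delta^5N/256}\le\varepsilon/25.$$

Couple the real run to the reference run through the same learner and sampling randomness. On the good event, (12) and induction show that the two runs coincide. Then (11) gives, in every round,

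$$(\alpha+\varepsilon)F_t(O)-F_t(A_t)\ge\varepsilon N-3\delta N\ge0.7\,\varepsilon N.$$

Outside the good event, the left side is at least $-4N$. The expected regret per round is therefore at least

$$0.7\,\varepsilon N(1-\varepsilon/25)-4N\varepsilon/25\ge\varepsilon N/2.$$

Some value of the hidden data attains this average.

Now run the same argument with all utilities and reference functions multiplied by $L\delta/3\ge L\varepsilon/33$. Assumption 1 holds, and the regret is at least $\varepsilon^2LNT/66=\varepsilon^2LnT/132$. This proves the main claim and part (a).

For part (b), define $x_t$ as the vector of *unconditional* action marginals in the reference run. The marginal gains of $\bar F^{x_t}$ are $\delta+\mathbf 1\{(i,a)\in U\}$ before scaling, whatever $A_t$ is. By induction on $t$, these answers are deterministic. Each agent's action is then a function of its own seed alone, so $A_t\sim\mathcal D(x_t)$ in the reference run.

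The sequence $(x_t)$ is deterministic. Hence the utilities built from it are fixed in advance once the hidden data are chosen. Lemma 13, the coupling, and the regret calculation apply unchanged. ∎

## Appendix C. Proof of Theorem 6

### C.1 Part (a)

The learner will occasionally explore along a short path of policies and will otherwise play the endpoint of the path.

Write $\lambda_m=r/(1+r)$, and let $\beta_m$ be the floor in (3). In this proof $\lambda$ varies near $\lambda_m$, and $\alpha,\beta,\phi,\ell$ depend on it through (3) and (4). Note that $\alpha(\lambda)=1-\lambda+\lambda/m$ is strictly decreasing.

Let $\Delta_m$ be the probability simplex. Call $(\lambda,q)$ *admissible* if there are an affine path $x:[0,1]\to\Delta_m$ and continuous functions $\gamma_a(s)\in[0,\lambda(1-x_a(s))]$ such that, for all $a$ and $s$,

$$\int_0^1\big(x_a(s)+\gamma_a(s)\big)\,ds\ge\alpha(\lambda),\tag{15}$$

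$$q_a\gamma_a(s)\le(1-\lambda)(1-q_a)x_a(s)+s\,\dot x_a.\tag{16}$$

**Lemma 14 (Strict slack).** There is $\lambda<\lambda_m$ such that $(\lambda,q)$ is admissible for every $q\in\Delta_m$.

*Proof.* By compactness, it suffices to show that each point $(\lambda_m,q^0)$ has a neighborhood of admissible pairs.

Whenever $\sum_a\ell(q_a)\le1$, the constant path (5) with $\gamma_a=(\alpha-x_a)_+$ works by the proof of Lemma 10. Indeed, (16) is then the same as (10). By continuity, this settles every $q^0$ at which Lemma 8 is strict.

Suppose next that $q^0$ is uniform on all $m$ actions. Since $\beta_m<1/m$, we have $\ell(q_a)=\phi(q_a)$ for all nearby pairs. Concavity gives $\sum_a\phi(q_a)\le m\phi(1/m)$, and $m\phi(1/m)=1$ for every $\lambda$. The constant path works again.

It remains, up to a permutation, to treat $q^0=(\frac1{m-1},\dots,\frac1{m-1},0)$. For small $\sigma>0$, take

$$x_m(s)=\beta_m+\sigma^2+\sigma\big(\tfrac12-s\big),\qquad x_a(s)=\frac{1-x_m(s)}{m-1}\quad(a<m).$$

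Set $\gamma_m=\lambda(1-x_m)$. For $a<m$, define $\gamma_a$ by equality in (16). These functions are nonnegative, since $\dot x_a>0$ for $a<m$. They depend continuously on $(\lambda,q)$ near $(\lambda_m,q^0)$.

We check that the remaining requirements are strict at $(\lambda_m,q^0)$. There, for $a<m$,

$$\gamma_a(s)=(1-\lambda_m)(m-2)x_a(s)+\sigma s.$$

At $\sigma=0$, (7) gives $x_a=r/m=\phi(\frac1{m-1})$, which rearranges to $x_a+\gamma_a=\alpha_m$. For small $\sigma>0$ we obtain the following.

- For $a<m$, $\gamma_a<\lambda_m(1-x_a)$, because $r/m>\beta_m$.
- For $a=m$, (16) holds strictly, because $0<(1-\lambda_m)x_m(s)-\sigma s$.
- For $a=m$, the integral in (15) is $\alpha_m+(1-\lambda_m)\sigma^2>\alpha_m$.
- For $a<m$, the integral in (15) is $\alpha_m+\sigma/2-O(\sigma^2)>\alpha_m$.

Fix such a $\sigma$. The strict inequalities persist in a neighborhood of $(\lambda_m,q^0)$, uniformly in $s$. ∎

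Fix this $\lambda$ and let $\alpha'_m=\alpha(\lambda)>\alpha_m$. Given internal weights $q$, each agent takes the path associated with $q_i$. Put

$$\kappa_{i,a}(s)=\gamma_{i,a}(s)+(1-\lambda)x_{i,a}(s)\in[0,1],\qquad\bar g_{i,a}=\int_0^1\kappa_{i,a}(s)\,g_{i,a}(x(s))\,ds.$$

The function $\widetilde f$ is affine in each block, and $\sum_a\dot x_{i,a}=0$. Differentiating $s\widetilde f(x(s))$ therefore gives

$$\widetilde f(x(1))=\int_0^1\big[\widetilde f(x(s))+s\langle g(x(s)),\dot x\rangle\big]\,ds.$$

Insert (9), whose weights $w_i$ do not depend on $s$. By (15), the terms containing $w_i$ contribute at least $\alpha'_mF(O)$. By (16), $(1-\lambda)x_{i,a}+s\dot x_{i,a}\ge q_{i,a}\kappa_{i,a}$. Hence

$$\alpha'_mF(O)-\widetilde f(x(1))\le\langle\bar g,\mathbf 1_O-q\rangle.\tag{17}$$

The learner starts from uniform weights and updates them as in Lemma 11. In each round, with probability $p$, it draws a common uniform $s\in[0,1]$, plays $x(s)$, and queries one uniformly random pair $(i,a)$. It sets $\widehat g_{i,a}=(d/p)\kappa_{i,a}(s)h_{i,a}$ and sets the other coordinates to zero. With probability $1-p$, it plays $x(1)$ and sets $\widehat g=0$.

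Since $F_t$ is fixed before the coin is drawn, $\widehat g$ has conditional mean $\bar g$. Also $\mathbb E\sum_{i,a}q_{i,a}\widehat g_{i,a}^2\le ndL^2/p$. An exploration round loses at most $nL$ relative to playing $x(1)$. By (17) and Lemma 11,

$$\operatorname{Reg}_T^{\alpha'_m}\le pnLT+\frac{n\ln m}{\eta}+\frac{\eta\,ndL^2T}{p}.$$

Choose $p=(d\ln m/T)^{1/3}$ and $\eta=p^2/(dL)$. Then $\eta\widehat g_{i,a}\le p\le1$, and each of the three terms equals $pnLT$. ∎

### C.2 Part (b)

Draw $O$ uniformly from $[m]^n$. Apply Lemma 12 with $z=1/m$, $y_0=1-1/m$, and $\xi=\varepsilon/10$, so that $1-2\xi\le W\le1$. Define

$$F(S)=|S\cap O|+nH\Big(\frac{|S\cap O|}{n},\frac{|S\setminus O|}{n}\Big).$$

This function is normalized and submodular, and its marginal gains lie in $[0,3]$. Moreover, $F(O)=n(1+W)\ge2n(1-\xi)$. On the window, $F$ equals the public function $\bar F(S)=|S|+nW(1/m+\xi)$.

For a fixed joint action $B$, we have $\big||B\cap O|/n-1/m\big|\le\xi/2$ except with probability $2e^{-n\xi^2/2}$. If this holds and $n\ge4/\xi$, then $F=\bar F$ on every set within symmetric difference $2$ of $B$. Furthermore,

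$$F(B)\le n\Big(1+\frac1m+\xi\Big)\le\frac{m+1}{2m}F(O)+3\xi n.$$

Run the learner with answers from $\bar F$. It plays or queries at most $e^{n\xi^2/4}$ joint actions, all independent of $O$. For large $n$, they all satisfy the conclusions above with probability at least $1-\varepsilon/25$.

On that event the real run is identical to this run, and each round has regret at least $\varepsilon n-3\xi n=0.7\,\varepsilon n$. Otherwise each round has regret at least $-3n$. The expected regret is thus at least $\varepsilon nT/2$. Scale the construction by $L/3$ and fix a value of $O$ that attains the average. ∎

## Appendix D. Proof of Proposition 1

We use a policy-dependent version of the familiar two-player coverage game with price of anarchy $2$. Let the actions be $1$ and $2$, and write $z_i=x_{i,2,t}$. Define

$$\begin{aligned}F_t(S)={}&\mathbf 1\{(1,1)\in S\text{ or }(2,2)\in S\}+\varepsilon\,\mathbf 1\{(1,1)\in S\}\\&+(1-z_2)\,\mathbf 1\{(1,2)\in S\}+(z_1+\varepsilon)\,\mathbf 1\{(2,1)\in S\}.\end{aligned}$$

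This is a weighted coverage function with marginal gains at most $2$. At $x_t$, the expected gains of agent 1 are $(1-z_2+\varepsilon,\,1-z_2)$, and those of agent 2 are $(z_1+\varepsilon,\,z_1)$.

For $B=\{(1,1),(2,1)\}$, it follows that $\langle g_t(x_t),\mathbf 1_B-x_t\rangle=\varepsilon(z_1+z_2)$. Apply Lemma 11 to update (1) with comparator $B$, and take expectations. This gives

$$\mathbb E\sum_{t=1}^T(z_1+z_2)=O(\sqrt T/\varepsilon).$$

For $O=\{(1,2),(2,2)\}$, we have $F_t(O)=2-z_2$ and $\widetilde f_t(x_t)\le1+2\varepsilon+2z_1$. Therefore

$$\big(\tfrac12+2\varepsilon\big)F_t(O)-\widetilde f_t(x_t)\ge2\varepsilon-2z_1-z_2.$$

Summing over $t$ and taking expectations proves the claim. ∎
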